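# On the Complexity of Robust Approximate Optimality Conditions with a Single Uncertain Parameter and Applications to Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robust approximate optimal solution can be certified by a single scenario when the robust characteristic cone is closed and convex. We study when this constraint qualification can be verified. For linear constraints that satisfy the robust Slater condition and whose data range over the convex hull of finitely many vertex scenarios, we prove a dichotomy. The qualification always holds if there is only one constraint or one vertex. It is decidable in polynomial time if the number of variables is bounded, or if the numbers of uncertain constraints and of vertices are both bounded. Under any other bounds on these three numbers it is $\Pi_2^p$-hard. In particular, this is so with a single uncertain scalar. In that case, estimating the worst duality gap to a tolerance given in binary is $\Pi_2^p$-complete. Even when the qualification holds, finding the certifying scenario is as hard as every total NP search problem. We also characterize the qualification pointwise in Banach spaces, under Slater and interiority assumptions, and give an application to problems with two objectives.

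**Key words:** *approximate optimal solutions, uncertain optimization, constraint qualification, robust duality, polynomial hierarchy*

**Mathematics Subject Classification:** *90C25, 90C46, 90C60, 90C29*

## 1 Introduction

Numerical methods return approximate solutions, so optimality conditions with an explicit tolerance have long been of interest [16]. When the data are uncertain, the robust approach [3] requires feasibility in every scenario, and one wants conditions of the same kind for the resulting problem.

Let $X,Y,Z$ be Hausdorff locally convex spaces, $C\subseteq X$ a nonempty closed convex set, $K\subsetneq Y$ a closed convex cone, and $\mathcal V\subseteq Z$ a nonempty compact convex set. Let $f:X\to\mathbb R$ be continuous and convex, and let $g:X\times Z\to Y$ be continuous with $g(\cdot,v)$ $K$-convex for every $v\in\mathcal V$. The uncertain problem

$$(\mathrm{UP})\qquad \inf\{f(x): x\in C,\ g(x,v)\in-K\}$$

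has the robust counterpart

$$(\mathrm{RUP})\qquad \inf\{f(x):x\in\mathcal F\},\qquad \mathcal F:=\{x\in C: g(x,v)\in-K\ \ \forall v\in\mathcal V\}.$$

Extending [8], Sun, Li, Long and Peng [17] showed that $\bar x\in\mathcal F$ is $\varepsilon$-optimal for (RUP) exactly when there are $\lambda\in K^*$, $v\in\mathcal V$ and $\varepsilon_1,\varepsilon_2,\varepsilon_3\ge0$ with

$$0\in\partial_{\varepsilon_1}f(\bar x)+\partial_{\varepsilon_2}\big((\lambda g)(\cdot,v)\big)(\bar x)+\partial_{\varepsilon_3}\delta_C(\bar x),\qquad \varepsilon_1+\varepsilon_2+\varepsilon_3-\varepsilon=(\lambda g)(\bar x,v).\tag{1.1}$$

This result and their strong duality theorems assume the qualification

$$(\mathrm{RCCCQ})\qquad \mathcal M:=\bigcup_{v\in\mathcal V,\ \lambda\in K^*}\operatorname{epi}\big((\lambda g)(\cdot,v)\big)^*+\operatorname{epi}\delta_C^*\quad\text{is weak}^*\text{ closed and convex.}$$

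That one scenario suffices in (1.1) is the principle "primal worst equals dual best" of Beck and Ben-Tal [2]. Jeyakumar and Li [7] proved that a qualification of this type is necessary and sufficient for robust strong duality for all objectives. More general equivalences are given in [4, 6]. The qualification holds under the Slater condition when each scalar constraint depends concavely on its own independent parameter [7]. These results do not tell us how to decide it from the data when the constraints share a parameter.

We take up this question for $m$ uncertain linear inequalities in $n$ variables. We assume that the data range over the convex hull of $q$ vertex scenarios, that $C$ is a polyhedron, and that the robust Slater condition holds. For linear $f$, (RUP) is then an ordinary linear program. Theorem 3.8 shows that, for every choice of bounds on $n,m,q$, deciding (RCCCQ) is either polynomial or $\Pi_2^p$-hard, and it identifies which.

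Hardness starts at the first nontrivial values: $q=2$, which means one scalar parameter in an interval, and $m=2$. Unless the polynomial hierarchy collapses, neither the validity nor the failure of (RCCCQ) always has a short, efficiently checkable proof, even in these two cases. The difficulty persists if we allow a duality gap below a tolerance given in binary. Moreover, when (RCCCQ) does hold, computing the scenario in (1.1) is at least as hard as factoring integers. On the positive side, Theorem 3.2 reduces (RCCCQ) to a pointwise condition on the interior of $C$, for Banach spaces under the Slater condition and $\operatorname{int}C\neq\emptyset$.

The closest complexity results that we know are the following.

- Recognizing quadratic maps with convex image is NP-hard [13], and surjectivity of polynomial maps is complete for the second level of the real polynomial hierarchy [14]. In both, the number of variables occurring nonlinearly is unrestricted.
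- The complexity of solving robust linear programs is studied in [12]. Linear programs with one scalar parameter in the constraint matrix are studied in [5]. These works fix the objective, whereas (RCCCQ) concerns all objectives.
- Forcing Boolean values by one concave quadratic inequality is an idea of Pardalos and Vavasis [11] and Matsui [9]. Lemma 2.6 is a version of it.

Our main task is to hide a hard question in a few objectives while certifying all the others, with only one affine parameter available. This is done in Proposition 3.4 and Lemma 3.6.

Section 2 collects notation and tools. Section 3 proves the pointwise characterization and the dichotomy. Section 4 treats duality gaps and the computation of certificates. Section 5 deals with two objectives.

## 2 Preliminaries

We use the notation of [17, 19]. Thus $K^*$ is the positive dual cone, $\delta_C$ is the indicator function, and $(\lambda g)(x,v)=\langle\lambda,g(x,v)\rangle$. We write $\Delta_q=\{v\in\mathbb R^q_+:\sum_jv_j=1\}$, with vertices $e_j$, and $\mathbf 1$ for a vector of ones. The polar of a cone $D\subseteq\mathbb R^n$ is $D^\circ=\{x:\langle c,x\rangle\le0\ \forall c\in D\}$. The *robust Slater condition* means that some $x_0\in C$ satisfies $g(x_0,v)\in-\operatorname{int}K$ for all $v\in\mathcal V$.

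**Definition 2.1.** A pair $(\lambda,v)\in K^*\times\mathcal V$ is an *$\varepsilon$-certificate* of $\bar x\in\mathcal F$ for $f$ if
$$f(x)+(\lambda g)(x,v)\ge f(\bar x)-\varepsilon\qquad\text{for all }x\in C.$$

By the sum rule for $\varepsilon$-subdifferentials, this holds exactly when (1.1) holds for suitable $\varepsilon_1,\varepsilon_2,\varepsilon_3$.

**Lemma 2.2** (see [17, Lemmas 2.1 and 3.8, Theorem 3.9])**.** *Let $\mathcal F\ne\emptyset$.*

(i) *$(c,\gamma)\in\mathcal M$ if and only if some $(\lambda,v)\in K^*\times\mathcal V$ satisfies $\langle c,x\rangle-(\lambda g)(x,v)\le\gamma$ for all $x\in C$.*

(ii) *The weak$^*$ closed convex hull of $\mathcal M$ is $\operatorname{epi}\delta_{\mathcal F}^*$. Hence* (RCCCQ) *holds if and only if $\mathcal M=\operatorname{epi}\delta_{\mathcal F}^*$.*

(iii) *Under* (RCCCQ), *every robust $\varepsilon$-optimal solution has an $\varepsilon$-certificate.*

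**Remark 2.3.** The sufficient condition for convexity of $\mathcal M$ in [17, Proposition 3.6] is joint concavity of $(\lambda,v)\mapsto(\lambda g)(x,v)$. Apply it to $(\lambda/\theta,v)$ and $(0,v')$ with weights $\theta$ and $1-\theta$, and let $\theta\downarrow0$. This gives $(\lambda g)(x,v')\ge(\lambda g)(x,v)$ for all $v,v'$. So that condition covers only constraints whose scalarizations do not depend on $v$.

**Definition 2.4.** A *linear instance* has $X=\mathbb R^n$, $K=\mathbb R^m_+$, $\mathcal V=\Delta_q$ and
$$g_i(x,v)=\sum_{j=1}^qv_j\,\ell_{ij}(x),\qquad i=1,\dots,m,$$
where the $\ell_{ij}$ are rational affine functions. The set $C$ is given by any finite number of rational linear inequalities, and the robust Slater condition is required to hold. All numbers are written in binary.

**Remark 2.5.** The functions $(\lambda g)(\cdot,v)$ are exactly the sums $\sum_{i,j}\lambda_iv_j\ell_{ij}$ with $\lambda\ge0$ and $v\ge0$. Transposing the array $(\ell_{ij})$ therefore exchanges $m$ and $q$. It preserves $\mathcal F$, $\mathcal M$, the Slater condition and the existence of $\varepsilon$-certificates.

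Let $\Phi$ be a Boolean formula in $N$ variables in conjunctive normal form, with at most three literals per clause, and let $1\le k\le N$. Call $a\in\{0,1\}^k$ *extendable* if it is the initial segment of a satisfying assignment. Call $(\Phi,k)$ *true* if every $a\in\{0,1\}^k$ is extendable. Deciding truth is $\Pi_2^p$-complete [15]. A $\Pi_2^p$-hard problem lies neither in NP nor in coNP unless the polynomial hierarchy collapses.

We also use the fact that first-order sentences over $\mathbb R$ with rational coefficients, bounded degree and a bounded number of variables can be decided in polynomial time [1].

For $\beta,u\in\mathbb R^N$, define linear functions $\sigma_j(\beta)$ and $S_j(\beta,u)$ by $\sigma_0=S_0=0$ and
$$\sigma_j=\frac{3\beta_j+\sigma_{j-1}}4,\qquad S_j=\frac{9\beta_j+6u_j+S_{j-1}}{16}.$$
Each has nonnegative coefficients with sum at most $1$, and
$$4^N\sigma_N(\beta)=\sum_{j=1}^N3\beta_j4^{j-1}.\tag{2.1}$$

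**Lemma 2.6.** *If $\beta\in[0,1]^N$ and $u_j\ge\max\{0,\beta_j+\sigma_{j-1}-1\}$ for all $j$, then*
$$S_N-\sigma_N^2\ge3\cdot16^{-N}\sum_j\beta_j(1-\beta_j).$$
*If $\beta\in\{0,1\}^N$, then $u_j=\beta_j\sigma_{j-1}$ satisfies the hypothesis and gives $S_N=\sigma_N^2$.*

*Proof.* We have
$$16(S_j-\sigma_j^2)=9\beta_j(1-\beta_j)-6(\beta_j\sigma_{j-1}-u_j)+(S_{j-1}-\sigma_{j-1}^2).$$
Moreover,
$$\beta_j\sigma_{j-1}-u_j\le\min\{\beta_j\sigma_{j-1},\,(1-\beta_j)(1-\sigma_{j-1})\}\le\beta_j(1-\beta_j),$$
where the last step follows by comparing $\sigma_{j-1}$ with $1-\beta_j$. Both claims follow by induction. □

## 3 Robust Approximate Optimality Conditions

We first show that (RCCCQ) can be tested point by point, ignoring the boundary of $C$. We then construct the hard instances and combine the two results.

**Definition 3.1.** For $x\in\mathcal F$, let
$$\Lambda(x):=\bigcup\big\{\partial\big((\lambda g)(\cdot,v)\big)(x):\ \lambda\in K^*,\ v\in\mathcal V,\ (\lambda g)(x,v)=0\big\}.$$

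Cones of this kind occur in the subdifferential qualification used for exact solutions in [18].

**Theorem 3.2.** *Let $X$ be a Banach space, let $\operatorname{int}C\ne\emptyset$, and assume the robust Slater condition. Then* (RCCCQ) *holds if and only if $\Lambda(x)$ is convex for every $x\in\mathcal F\cap\operatorname{int}C$.*

*Proof.* Assume (RCCCQ), and let $x\in\mathcal F\cap\operatorname{int}C$. By Lemma 2.2(i), $(c,\langle c,x\rangle)\in\mathcal M$ for every $c\in\Lambda(x)$, and hence for every $c\in\operatorname{co}\Lambda(x)$. For such a $c$ there is $(\lambda,v)$ with $\langle c,x'-x\rangle\le(\lambda g)(x',v)$ for all $x'\in C$. Taking $x'=x$ gives $(\lambda g)(x,v)=0$. As $x\in\operatorname{int}C$, we conclude that $c\in\Lambda(x)$.

Conversely, assume that these cones are convex. Fix $y_0\in\operatorname{int}K$. The set $B=\{\lambda\in K^*:\langle\lambda,y_0\rangle=1\}$ is an equicontinuous, weak$^*$ compact base of $K^*$. So $(\lambda g)(x,v)$ is continuous in $(\lambda,v)\in B\times\mathcal V$. The function
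$$\hat g(x)=\max_{B\times\mathcal V}(\lambda g)(x,v)$$
is finite, convex and lower semicontinuous, hence continuous. We have $\mathcal F=C\cap\{\hat g\le0\}$ and $\hat g(x_0)<0$. Moving $x_0$ slightly, we may assume $x_0\in\operatorname{int}C$.

We claim that the normal cone of $\mathcal F$ at $x\in\mathcal F\cap\operatorname{int}C$ lies in $\Lambda(x)$. This is clear if $\hat g(x)<0$. Otherwise the normal cone is $\mathbb R_+\partial\hat g(x)$. Let $\Lambda_0$ be the part of the union in Definition 3.1 with $\lambda\in B$. By the Ioffe–Tikhomirov formula [19, Theorem 2.4.18], $\partial\hat g(x)$ is the weak$^*$ closed convex hull of $\Lambda_0$. Compactness of $B\times\mathcal V$ makes $\Lambda_0$ a weak$^*$ closed subset of the weak$^*$ compact set $\partial\hat g(x)$, and this set does not contain $0$. Thus $\Lambda(x)=\mathbb R_+\Lambda_0$ is weak$^*$ closed. Being convex, it contains $\partial\hat g(x)$. The claim follows.

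Now let $(c,\gamma)\in\operatorname{epi}\delta^*_{\mathcal F}$. Put
$$\phi(x)=\|x\|^2+1/\operatorname{dist}(x,X\setminus C)$$
on $\operatorname{int}C$, omitting the second term if $C=X$, and put $\phi=+\infty$ elsewhere. This function is convex, lower semicontinuous, and continuous on $\operatorname{int}C$. For $\nu=1,2,\dots$, the function $f_\nu=-\langle c,\cdot\rangle+\phi/\nu$ is at least $-\gamma$ on $\mathcal F$.

Ekeland's principle gives $x_\nu\in\mathcal F$ with $f_\nu(x_\nu)\le f_\nu(x_0)$ that minimizes $f_\nu+\|\cdot-x_\nu\|/\nu$ over $\mathcal F$. Then $x_\nu\in\operatorname{int}C$, and $\|x_\nu\|^2/\nu$ is bounded, so $\|x_\nu\|/\nu\to0$. The optimality condition at $x_\nu$ and the claim yield $(\lambda_\nu,v_\nu)\in K^*\times\mathcal V$ with
$$f_\nu(x)+\|x-x_\nu\|/\nu+(\lambda_\nu g)(x,v_\nu)\ge f_\nu(x_\nu)\ge-\gamma\qquad(x\in\operatorname{int}C).$$
Taking $x=x_0$ shows that $\langle\lambda_\nu,y_0\rangle$ is bounded. So a subnet of $(\lambda_\nu,v_\nu)$ converges to some $(\lambda,v)$. In the limit, $\langle c,x\rangle-(\lambda g)(x,v)\le\gamma$ on $\operatorname{int}C$, and by continuity on $C$. Lemma 2.2 gives (RCCCQ). □

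**Example 3.3.** Let $g(x,v)=(x_1-v,\ x_2-1+v)$, with $v\in[0,1]$ and $K=\mathbb R^2_+$. The cone $\Lambda(0)$ is the union of the two nonnegative half-axes. At every other feasible point, $\Lambda(x)$ is a ray or $\{0\}$. So, if $C\subseteq\mathbb R^2$ has interior points and meets the open negative quadrant, (RCCCQ) holds exactly when $0\notin\operatorname{int}C$.

We turn to the main construction. In $\mathbb R^2$, put $w_\pm=(\pm6,12)$ and $w_0=(0,-36)$, and let
$$G=\operatorname{co}\{w_0,w_-,w_+\},\qquad G_\pm=\operatorname{co}\{0,w_0,w_\pm\}.$$
Then $G$ is the union of $G_-$, $G_+$ and the triangle $\operatorname{co}\{0,w_-,w_+\}$. Since $G_+=\{(h,y):h\ge0,\ 8h-36\le y\le2h\}$, we have
$$[2,4]\times[-4,4]\subseteq G_+,\qquad[-4,-2]\times[-4,4]\subseteq G_-,\qquad[-4,4]^2\subseteq G.\tag{3.1}$$

Let $E\subseteq\Delta_s\times[-1,1]^2$ be nonempty and compact, and let $Q=\operatorname{co}E$. For $t\in[-3,3]$, consider the following vectors in $\mathbb R^s\times\mathbb R^2\times\mathbb R$, which we call *rows*:

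- (a) $(d,\ t-\tau,\ T-t\tau,\ 0)$ for $(d,\tau,T)\in E$;
- (b) $(e_i,\ 2t,\ 12,\ 0)$ for $1\le i\le s$;
- (c$_\pm$) $(e_i,\ w,\ 3\mp t)$ for $1\le i\le s$ and $w\in\{0,w_0,w_\pm\}$;
- (d) $(0,0,0,1)$.

Every row is affine in $t$. Let $M_t$ be the convex cone generated by the rows at $t$, and put
$$M=\bigcup_{t\in[-3,3]}M_t,\qquad D=\mathbb R_+(\Delta_s\times G\times\{0\})+\mathbb R_+(0,0,0,1).$$
The cone $D$ is polyhedral and does not depend on $E$.

**Proposition 3.4.**

(i) *$\operatorname{co}M=D$. Every row has inner product at most $-1$ with $x_0=(-\mathbf 1,0,0,-1)$.*

(ii) *If $(d,\tau,T)\in Q$ and $T\le\tau^2$, then $\{d\}\times G\times\{0\}\subseteq M$. If such a point exists for every $d\in\Delta_s$, then $M=D$.*

(iii) *Let $d^*\in\Delta_s$ and $0<\eta\le1$. If $M_t$ contains a point within $\ell_1$-distance $\eta/500$ of $(d^*,0,\eta/2,0)$, then some $(d,\tau,T)\in Q$ satisfies*
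$$T-\tau^2+|t-\tau|+\|d-d^*\|_1\le\eta.\tag{3.2}$$

*Proof.* (i) By (3.1), all rows lie in $D$. The rows (c$_\pm$) at $t=\pm3$ give
$$\Delta_s\times G_\pm\times\{0\}\subseteq M.\tag{3.3}$$
Together with (d), this proves $\operatorname{co}M=D$. The assertion about $x_0$ is immediate.

(ii) On the rectangle $[-3,3]\times[0,1]$, define
$$H(t,\theta)=(1-\theta)(t-\tau,\ T-t\tau)+\theta(2t,12).$$
Convex combinations of the rows (a) and (b) show that $(d,H(t,\theta),0)\in M_t$.

The side $\theta=1$ is mapped onto the segment from $w_-$ to $w_+$. By (3.1), the sides $t=\pm3$ are mapped into $G_\pm$. On the side $\theta=0$ the map is affine, and $H(\tau,0)=(0,T-\tau^2)$ lies in $G_-\cap G_+$. So this side is mapped into $G_-\cup G_+$.

The set $G_-\cup G_+$ is star-shaped and misses the interior of the triangle $\operatorname{co}\{0,w_-,w_+\}$. Hence the image of the boundary of the rectangle is homotopic, outside that interior, to the boundary of the triangle. It has winding number $\pm1$ around every interior point of the triangle, so every such point is a value of $H$. With (3.3), this proves the first assertion. The second follows because (d) belongs to every $M_t$.

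(iii) Put $\varepsilon=\eta/500$, and write the given point as a nonnegative combination of rows.

Suppose that $t>2$. Evaluate the functional $y-4h$ on the planar coordinates $(h,y)$. It is nonpositive on all rows except (c$_-$), where it is at most $36$. The last coordinate shows that the rows (c$_-$) have total weight at most $\varepsilon/5$. Thus $\eta/2-4\varepsilon\le36\varepsilon/5$, which is false. The case $t<-2$ is excluded in the same way by $y+4h$.

So $|t|\le2$, and the rows (c$_\pm$) have total weight at most $\varepsilon$. Their first $s+2$ coordinates have $\ell_1$-norm at most $37$. Discarding them, we get $\alpha,\theta\ge0$, $(d,\tau,T)\in Q$ and $d'\in\Delta_s$ with
$$\big\|\alpha(d,\,t-\tau,\,T-t\tau)+\theta(d',2t,12)-(d^*,0,\eta/2)\big\|_1\le\rho:=38\varepsilon.$$
Let $\rho_1,\rho_2,\rho_3$ be the errors in the three blocks. Then $|\alpha+\theta-1|\le\rho_1$, and
$$\alpha\|d-d^*\|_1\le2\theta+2\rho_1,\qquad\alpha|t-\tau|\le4\theta+\rho_2,\qquad\alpha(T-t\tau)\le\eta/2-12\theta+\rho_3.$$

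Let $\Psi$ be the left side of (3.2). Since $T-\tau^2\le T-t\tau+|t-\tau|$, we obtain
$$\alpha\Psi\le\eta/2-2\theta+2\rho\le\eta/2-2+2\alpha+4\rho.$$
Hence $\alpha(2-\Psi)\ge2-\eta/2-4\rho>0$. As $\alpha\le1+\rho$, it follows that
$$2-\Psi\ge(2-\eta/2-4\rho)(1-\rho)\ge2-\eta/2-6\rho.$$
Finally $6\rho=228\eta/500<\eta/2$, so $\Psi\le\eta$. □

A first consequence involves no complexity assumption. With two linear constraints, the objectives for which the multiplier rule holds can follow the pattern of any compact set.

**Corollary 3.5.** *For every nonempty compact $S\subseteq\Delta_s$ there is a compact convex set $\mathcal V$ of pairs $(v^-,v^+)$ in $\mathbb R^{s+3}\times\mathbb R^{s+3}$ with the following properties. The constraints $\langle v^\pm,x\rangle\le0$, with $C=\mathbb R^{s+3}$, satisfy the robust Slater condition and have $\mathcal F=D^\circ$. A point $d\in\Delta_s$ lies in $S$ if and only if the origin has a $0$-certificate for every objective $-\langle(d,w,0),\cdot\rangle$ with $w\in G$.*

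*Proof.* Let $\pi$ be a continuous map from the Cantor set onto $S$, and let $E$ consist of the points $(\pi(\tau),\tau,\tau^2)$. Let $\mathcal V$ be the convex hull of the pairs formed by the values of a row at $t=-3$ and at $t=3$. A $0$-certificate of the origin for $-\langle c,\cdot\rangle$ then exists exactly when $c\in M$.

By Proposition 3.4(i) and (ii), it remains to show that $\{d\}\times G\times\{0\}\subseteq M$ implies $d\in S$. We have $T\ge\tau^2$ on $Q$. Letting $\eta\downarrow0$ in (3.2) therefore gives a point $(d,\tau,\tau^2)\in Q$. Strict convexity of the square forces $d=\pi(\tau)$. □

Next we encode a Boolean formula in a set $E$ of polynomial size.

**Lemma 3.6.** *From $(\Phi,k)$ one can compute in polynomial time an integer $s$, a finite rational set $E\subseteq\Delta_s\times[-1,1]^2$, rationals $\kappa,\eta\in(0,1)$ and a rational affine map $d^*:[0,1]^k\to\Delta_s$ such that $Q=\operatorname{co}E$ has the following properties.*

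(i) *If $(\Phi,k)$ is true, then for every $d\in\Delta_s$ there is $(d,\tau,T)\in Q$ with $T=\tau^2$.*

(ii) *Let $a\in\{0,1\}^k$ and $t\in\mathbb R$. If some point of $Q$ satisfies (3.2) with $d^*=d^*(a)$, then the integer nearest to $4^Nt/\kappa$ equals $\sum_j3b_j4^{j-1}$ for a satisfying assignment $b$ that extends $a$.*

*Proof.* *Construction.* Use variables $y=(\xi,\beta,u)\in\mathbb R^k\times\mathbb R^N\times\mathbb R^N$, and read the literals of $\Phi$ as $\beta_j$ and $1-\beta_j$. Let $h_1,\dots,h_L$ be the following affine functions:

- $\beta_j-1$ and $\beta_j+\sigma_{j-1}(\beta)-1-u_j$, for $j\le N$;
- $\pm(\beta_i-\xi_i)-\frac12$, for $i\le k$;
- for each clause, $1$ minus the sum of its literals.

Put $r=k+L$. Let $\Sigma$ be the simplex of nonnegative vectors $(y,\zeta)\in\mathbb R^{k+2N}\times\mathbb R^L$ with coordinate sum at most $k+2N+3L$. Define
$$A(y,\zeta)=(\xi,\ h(y)+\zeta)\in\mathbb R^r.$$
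Let $R$ be the least positive integer that bounds $\|A\|_\infty$, $\sigma_N$ and $S_N$ on $\Sigma$. It is found from the vertices of $\Sigma$.

The simplex
$$P=\Big\{z\in\mathbb R^r:z_i\ge-R\ \ \forall i,\ \ \sum_iz_i\le rR\Big\}$$
contains $[-R,R]^r$ and has $\ell_\infty$-diameter $2rR$. Put $s=r+1$, and let $\iota:P\to\Delta_s$ give barycentric coordinates. Then $\|z-z'\|_\infty\le2rR\|\iota(z)-\iota(z')\|_1$. Let $P_1,\dots,P_{2r}$ be the polytopes $P\cap\{z_i\le0\}$ and $P\cap\{z_i\ge1\}$. Each is defined by $r+2$ inequalities, so it has at most $\binom{r+2}2$ vertices, and these can be listed in polynomial time.

Set
$$\delta=64^{-N-1},\qquad\kappa=\frac{\delta}{256r^3R^3},\qquad\eta=\frac{\kappa^2\delta}2,\qquad\tau_j=\frac j{2r}\quad(1\le j\le2r).$$
Let $E$ consist of the following groups of points:

- group $0$: the values of $(\iota\circ A,\ \kappa\sigma_N,\ \kappa^2S_N)$ at the vertices of $\Sigma$;
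- group $j$, for $1\le j\le 2r$: the points $(\iota(z),\tau_j,\tau_j^2)$, where $z$ is a vertex of $P_j$.

Finally, let $z^*(a)=(\frac14\mathbf 1+\frac12a,\ \frac\delta2\mathbf 1)\in\mathbb R^k\times\mathbb R^L$ and $d^*(a)=\iota(z^*(a))$.

*Proof of (i).* Let $z\in P$. If $z\in P_j$, then $(\iota(z),\tau_j,\tau_j^2)\in Q$. Otherwise $z=(\xi,z')\in(0,1)^r$. Round $\xi$ to a nearest Boolean vector, extend that vector to a satisfying assignment $\beta$, and put $u_j=\beta_j\sigma_{j-1}(\beta)$. Then $-2\le h_l(y)\le0$ for all $l$. So $\zeta=z'-h(y)$ lies in $[0,3]^L$, and $(y,\zeta)\in\Sigma$ satisfies $A(y,\zeta)=z$. Lemma 2.6 gives $S_N=\sigma_N^2$, as required.

*Proof of (ii).* Write the given point $(d,\tau,T)$ as a convex combination, with weights $\theta_0,\dots,\theta_{2r}$, of one point from the convex hull of each group. Let $\iota(z^j)$ be the first block of the $j$th point. Thus $z^j\in P_j$ for $j\ge1$, and the point from group $0$ comes from some $(y,\zeta)\in\Sigma$ with $z^0=A(y,\zeta)$. At this $y$, put
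$$\tau_0=\kappa\sigma_N\in[0,1/(4r)],\qquad\psi=S_N-\sigma_N^2\ge-R^2.$$
Let $\omega=1-\max_j\theta_j$. The numbers $\tau_0,\dots,\tau_{2r}$ are at least $1/(4r)$ apart, and $\sum_{i<j}\theta_i\theta_j=\frac12(1-\sum_j\theta_j^2)\ge\omega/2$. Hence
$$T-\tau^2=\theta_0\kappa^2\psi+\sum_{i<j}\theta_i\theta_j(\tau_i-\tau_j)^2\ge\theta_0\kappa^2\psi+\frac{\omega}{32r^2}.$$
Now (3.2) gives $\theta_0\psi\le\delta/2$, and also
$$\omega+|t-\tau|+\|d-d^*(a)\|_1\le32r^2(\eta+\kappa^2R^2)\le64r^2R^2\kappa^2=\frac{\kappa\delta}{4rR}.$$

If $j$ is an index of largest weight, it follows that
$$\|z^j-z^*(a)\|_\infty\le\kappa\delta/2,\qquad|t-\tau_j|\le\kappa\delta/2.$$
The point $z^*(a)$ has distance at least $\delta/2$ from each of $P_1,\dots,P_{2r}$. So $j=0$ and $\theta_0=1-\omega\ge\frac12$. Consequently,
$$\psi\le\delta,\qquad h_l(y)\le\delta\ \ \forall l,\qquad\big|\xi_i-\tfrac14-\tfrac12a_i\big|\le\delta\ \ \forall i,\qquad|t/\kappa-\sigma_N(\beta)|\le\delta.\tag{3.4}$$

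Put $\beta'_j=\min\{\beta_j,1\}$ and $u'_j=u_j+\delta$. By (3.4) and $y\ge0$, the pair $(\beta',u')$ satisfies the hypothesis of Lemma 2.6. Also $S_N(\beta',u')\le S_N(\beta,u)+\delta$ and $\sigma_N(\beta)^2\le\sigma_N(\beta')^2+3\delta$. The lemma gives
$$\beta'_j(1-\beta'_j)\le\tfrac53\,16^N\delta.$$
Therefore some $b\in\{0,1\}^N$ satisfies
$$\|\beta-b\|_\infty\le\tfrac{10}3\,16^N\delta+\delta\le4^{-N-2}.$$

In every clause the literals have sum at least $1-\delta$ at $\beta$, so $b$ satisfies $\Phi$. For $i\le k$ we have
$$\big|b_i-\tfrac14-\tfrac12a_i\big|\le\tfrac12+2\delta+4^{-N-2}<\tfrac34,$$
so $b_i=a_i$. Finally, $4^N|t/\kappa-\sigma_N(b)|\le4^N\delta+\frac1{16}<\frac12$, and (2.1) finishes the proof. □

**Theorem 3.7.** *From $(\Phi,k)$ one can compute in polynomial time a linear instance with $C=[-1,1]^n$ and one parameter $t\in[-3,3]$ (so $q=2$), rationals $\varepsilon_0,\kappa>0$, and a rational affine map $c:[0,1]^k\to D$ with $\|c(a)\|_1\le2$, such that the following hold.*

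(i) *$\mathcal F=C\cap D^\circ$, which depends only on $n$. The origin is robust optimal for every objective $f_a=-\langle c(a),\cdot\rangle$.*

(ii) *If $a\in\{0,1\}^k$ and $(\lambda,t)$ is an $\varepsilon_0$-certificate of the origin for $f_a$, then the integer nearest to $4^Nt/\kappa$ has base-$4$ digits $3b_N,\dots,3b_1$, where $b$ is a satisfying assignment that extends $a$.*

(iii) (RCCCQ) *holds if and only if $(\Phi,k)$ is true.*

*Proof.* Take $E$ from Lemma 3.6 and put $n=s+3$. For each row $p(t)$, impose the constraint $\langle p(t),x\rangle\le0$. Let
$$c(a)=(d^*(a),0,\eta/2,0),\qquad\varepsilon_0=\eta/500.$$
Proposition 3.4(i) gives the robust Slater condition and (i).

Since $C=[-1,1]^n$, a pair $(\lambda,t)$ is an $\varepsilon_0$-certificate of the origin for $f_a$ exactly when
$$\Big\|c(a)-\sum_p\lambda_p\,p(t)\Big\|_1\le\varepsilon_0.$$
So (ii) follows from Proposition 3.4(iii) and Lemma 3.6(ii).

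If $(\Phi,k)$ is true, Lemma 3.6(i) and Proposition 3.4(ii) give $M=D$. Then $\mathcal M=(D\times\mathbb R_+)+\operatorname{epi}\|\cdot\|_1$ is polyhedral, and (RCCCQ) holds. Conversely, under (RCCCQ), Lemma 2.2(iii) provides a certificate for every $f_a$. By (ii), every $a\in\{0,1\}^k$ is extendable. □

**Theorem 3.8** (Dichotomy)**.** *Fix $\bar n,\bar m,\bar q\in\{1,2,\dots,\infty\}$, and consider the linear instances with $n\le\bar n$, $m\le\bar m$ and $q\le\bar q$.*

(i) *If $\bar m=1$ or $\bar q=1$, then* (RCCCQ) *always holds.*

(ii) *If $\bar n$ is finite, or if $\bar m$ and $\bar q$ are both finite, then* (RCCCQ) *can be decided in polynomial time.*

(iii) *In every other case, deciding* (RCCCQ) *is $\Pi_2^p$-hard, even for $C=[-1,1]^n$.*

*Proof.* By the affine Farkas lemma, $\mathcal M$ is the union over $v\in\Delta_q$ of the cones generated by three kinds of vectors: the $m$ vectors $\sum_jv_j(\nabla\ell_{ij},-\ell_{ij}(0))$, the coefficient vectors of the inequalities defining $C$, and $(0,1)$.

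(i) If $m=1$ or $q=1$, this union is a finitely generated cone.

(ii) Suppose first that $\bar n$ is finite. By Carathéodory's theorem, each point of $\mathcal M$ uses at most $n+1$ generators. For each choice of generators, their tuple ranges over the convex hull of $q$ points in dimension at most $(n+1)^2$. An inequality description of this hull can be computed in polynomial time. There are polynomially many choices, and the same quantified variables serve for all of them. So $\mathcal M$ is described by a formula of polynomial length and degree two in boundedly many variables. Its closedness and convexity can therefore be decided in polynomial time.

Suppose next that $\bar m$ and $\bar q$ are finite. By Lemma 2.2(i) and (ii), (RCCCQ) is unchanged when the problem is restricted to the affine hull of $C$. This hull is found by linear programming, so we may assume $\operatorname{int}C\ne\emptyset$. For $x\in\mathcal F$, let $I(x)=\{(i,j):\ell_{ij}(x)=0\}$. Then
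$$\Lambda(x)=\Big\{\sum_{i,j}\lambda_iv_j\nabla\ell_{ij}:\ \lambda\ge0,\ v\in\Delta_q,\ \lambda_iv_j=0\text{ for }(i,j)\notin I(x)\Big\},$$
which depends only on $I(x)$. For each of the $2^{mq}$ possible index sets, linear programming decides whether it occurs at a point of $\mathcal F\cap\operatorname{int}C$. Convexity of the corresponding cone means that it is closed under addition. This is a sentence of degree two in $3(m+q)$ variables. Theorem 3.2 now gives a polynomial algorithm.

(iii) Here $\bar n=\infty$, both $\bar m$ and $\bar q$ are at least $2$, and one of them is infinite. If $\bar m=\infty$, apply Theorem 3.7. If $\bar q=\infty$, transpose that instance as in Remark 2.5. □

**Remark 3.9.** Substituting $t=3v_1$ in Theorem 3.7 shows that hardness also holds when $\mathcal V$ is the box $[-1,1]^p$ or the Euclidean unit ball of $\mathbb R^p$, for any fixed $p\ge1$.

## 4 Robust Approximate Duality Theorems

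One might hope to avoid Theorem 3.8 by tolerating a small duality gap, or by assuming (RCCCQ) and only computing the certificate. We examine both possibilities.

Consider a linear instance with bounded $C$, and let $f=-\langle c,\cdot\rangle$. Put
$$\operatorname{val}(c,v)=\max\{\langle c,x\rangle:x\in C,\ g(x,v)\le0\},\qquad\operatorname{val}(c)=\max_{x\in\mathcal F}\langle c,x\rangle,$$
$$\operatorname{gap}(c)=\inf_{v\in\Delta_q}\operatorname{val}(c,v)-\operatorname{val}(c),\qquad\Gamma=\sup_{\|c\|_1\le1}\operatorname{gap}(c).$$
By linear programming duality, a robust optimal solution has an $\varepsilon$-certificate with scenario $v$ exactly when
$$\operatorname{val}(c,v)\le\operatorname{val}(c)+\varepsilon.\tag{4.1}$$

The same quantity governs the two dual problems of [17]. Both range over $(y,\lambda,v)\in C\times K^*\times\mathcal V$ satisfying the inclusion in (1.1) at $y$:

- the Wolfe type dual maximizes $f(y)+(\lambda g)(y,v)$ subject to $\varepsilon_1+\varepsilon_2+\varepsilon_3\le\varepsilon$;
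- the Mond–Weir type dual maximizes $f(y)$ subject to $\varepsilon_1+\varepsilon_2+\varepsilon_3-(\lambda g)(y,v)\le\varepsilon$.

Adding the three subgradient inequalities bounds either objective by $-\operatorname{val}(c,v)+\varepsilon$. A primal-dual optimal pair for the scenario $v$ is feasible for both duals and has value $-\operatorname{val}(c,v)$. So the optimal value of (RUP) minus that of either dual lies between $\operatorname{gap}(c)-\varepsilon$ and $\operatorname{gap}(c)$.

**Theorem 4.1** (Estimating the duality gap)**.** *Given a linear instance with bounded $C$ and a rational $\varepsilon>0$ in binary, distinguishing $\Gamma\le\varepsilon$ from $\Gamma\ge2\varepsilon$ is a $\Pi_2^p$-complete promise problem. It remains so for $q=2$, and also for $m=2$, even if the first alternative is replaced by $\Gamma=0$.*

*Proof.* Take the instance of Theorem 3.7. If $(\Phi,k)$ is true, then $\Gamma=0$ by Lemma 2.2(iii) and (4.1). Otherwise $\operatorname{gap}(c(a))\ge\varepsilon_0$ for a non-extendable $a$. Since the gap is positively homogeneous, $\Gamma\ge\varepsilon_0/2$. The choice $\varepsilon=\varepsilon_0/4$ proves hardness for $q=2$, and Remark 2.5 gives it for $m=2$.

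For membership, compute by linear programming a point $x_0\in C$ and positive rationals $R,H,\mu$ such that $\ell_{ij}(x_0)\le-\mu$, and such that $\|x\|_\infty\le R$ and $|\ell_{ij}(x)|\le H$ on $C$. If $x$ is feasible for $v$, then $(1-\theta)x+\theta x_0$ is feasible for $v'$ when $\theta=\min\{1,H\|v-v'\|_1/\mu\}$. So, for $\|c\|_1\le1$, the function $\operatorname{val}(c,v)-\operatorname{val}(c)$ is $2RH/\mu$-Lipschitz in $v$ and $2R$-Lipschitz in $c$, in the $\ell_1$-norm.

We can therefore restrict $c$ and $v$ to rational grids with a common denominator of polynomial bit length, changing $\Gamma$ by less than $\varepsilon/2$. The two alternatives are then separated by the following statement: for every grid point $c$ there is a grid point $v$ with $\operatorname{val}(c,v)-\operatorname{val}(c)\le3\varepsilon/2$. The inner test consists of two linear programs, so this is a $\Pi_2^p$ statement. □

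A *total NP search problem* [10] is a polynomial-time checkable relation in which every input has a solution of polynomial length. Finding the prime factorization of an integer is an example.

**Theorem 4.2** (Computing the certificate)**.** *Consider the following task. The input is a linear instance with $q=2$ and $C=[-1,1]^n$ that satisfies* (RCCCQ), *a rational linear objective, a rational robust optimal solution, and a rational $\varepsilon>0$ in binary. The output is the scenario of an $\varepsilon$-certificate. A rational output of polynomial length always exists, and every total NP search problem reduces to this task in polynomial time.*

*Proof.* By Lemma 2.2(iii), some scenario satisfies (4.1) with tolerance $0$. By the Lipschitz estimate above, a nearby grid point of polynomial length satisfies it with tolerance $\varepsilon$.

Now take a total NP search problem and an input $a\in\{0,1\}^k$. The Cook–Levin construction gives a formula $\Phi$ whose satisfying assignments encode an input of length $k$ in the first $k$ variables, followed by a solution for that input and the accepting verification. Totality says that $(\Phi,k)$ is true. So the instance of Theorem 3.7 satisfies (RCCCQ).

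Submit this instance with the objective $f_a$, the origin and the tolerance $\varepsilon_0$. By Theorem 3.7(ii), any returned scenario reveals a satisfying assignment that extends $a$, and hence a solution for $a$. □

**Remark 4.3.** Take $N=k$ and a formula without clauses. Theorem 3.7 then gives an instance of size polynomial in $k$ that satisfies (RCCCQ), together with $2^k$ objectives whose $\varepsilon_0$-certifying scenarios lie in pairwise disjoint intervals. Yet the two scenarios $t=\pm3$ together describe the entire robust feasible set.

## 5 Applications to Multi-Objective Optimization

The qualification concerns all objectives at once. We now show that the same difficulty arises within a single problem with two objectives,
$$(\mathrm{RUMP})\qquad\min\{(f_1(x),f_2(x)):x\in\mathcal F\}.$$
A point $\bar x\in\mathcal F$ is *weakly robust $(\varepsilon,\varepsilon)$-efficient* if no $x\in\mathcal F$ satisfies $f_i(x)<f_i(\bar x)-\varepsilon$ for both $i$. In our terminology, the *multiplier rule* of [17, Theorem 5.4] says that $\bar x$ has an $\varepsilon$-certificate for $\mu_1f_1+\mu_2f_2$, for some $\mu\in\Delta_2$. By that theorem, under (RCCCQ) the rule holds at every weakly robust $(\varepsilon,\varepsilon)$-efficient point.

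**Theorem 5.1.** *Fix $\varepsilon\ge0$. It is $\Pi_2^p$-hard to decide whether the multiplier rule holds at all weakly robust $(\varepsilon,\varepsilon)$-efficient points of* (RUMP). *This is so for linear instances with $q=2$ and $C=X$, and for convex piecewise linear $f_1,f_2$ given as optimal values of linear programs.*

*Proof.* Use the uncertain constraints of Theorem 3.7, add a free variable $z\in\mathbb R$, and let $C$ be the whole space. Thus $\mathcal F=D^\circ\times\mathbb R$. Define
$$\varphi(x,z)=\max\big\{2z\sigma_k(a)-S_k(a,u)-\langle c(a),x\rangle:\ (a,u)\in[0,1]^{2k},\ u_j\ge a_j+\sigma_{j-1}(a)-1\ \ \forall j\big\},$$
and put $f_1=\varphi$ and $f_2=\varphi-2z$.

If $(\Phi,k)$ is true, then $M=D$. So (RCCCQ) holds, and the multiplier rule is valid at all the points in question.

Otherwise, let $a^*\in\{0,1\}^k$ be non-extendable, and put $z^*=\sigma_k(a^*)\in[0,1]$. We have
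$$2z^*\sigma_k-S_k=(z^*)^2-(\sigma_k-z^*)^2-(S_k-\sigma_k^2).$$
By Lemma 2.6 and (2.1), the maximum defining $\varphi(0,z^*)$ is attained only with $a=a^*$. Hence
$$\partial\varphi(0,z^*)=\{(-c(a^*),\,2z^*)\}.\tag{5.1}$$
Since $c(a^*)\in D$, the point $(0,z^*)$ minimizes $(1-z^*)f_1+z^*f_2=\varphi-2z^*z$ over $\mathcal F$. So it is weakly efficient.

Let $\bar x=-\varepsilon(\mathbf 1,0,0,0)\in D^\circ$. Then $\langle c(a),\bar x\rangle=-\varepsilon$ for all $a$, so $f_i(\bar x,z^*)=f_i(0,z^*)+\varepsilon$ for $i=1,2$. Thus $(\bar x,z^*)$ is weakly robust $(\varepsilon,\varepsilon)$-efficient.

Suppose that the multiplier rule holds at this point, with $\mu$, $\lambda$ and $t$. Since $g$ vanishes at $x=0$, Definition 2.1 says that $(0,z^*)$ minimizes $\varphi-2\mu_2z+(\lambda g)(\cdot,t)$ over the whole space. By (5.1), $c(a^*)\in M_t$. This contradicts Theorem 3.7(ii). □

## 6 Conclusions

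For linear constraints with polytopic uncertainty and the robust Slater condition, we have determined which bounds on the numbers of variables, constraints and vertices make (RCCCQ) decidable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. One uncertain scalar, or two uncertain constraints, already make the question $\Pi_2^p$-hard. With one scalar, estimating the worst duality gap is $\Pi_2^p$-complete, and computing the certifying scenario is as hard as any total NP search problem even when (RCCCQ) holds.

The reductions use exponentially small tolerances, so they do not address tolerances that are only polynomially small. For the exact decision problem with $q=2$ or $m=2$, we have proved $\Pi_2^p$-hardness but have not identified a class for which it is complete.
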